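\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ip}{\mathbf{I}_p}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Exact Consistency Threshold of the Normality Test Based on Hessians of Empirical Cumulant Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Ling, Tang and Yam test $p$-variate normality by evaluating the Hessian of the empirical cumulant generating function at $N$ points, which they suggest drawing at random. Their consistency result requires a finite moment generating function and a value of $N$ that depends on the alternative. We prove that the test with random points is consistent against every non-normal distribution, for every $p$ and every $N\ge1$. We also find how fast the critical values $c_n$ may grow. The test is consistent against all alternatives if and only if $c_n=o(\log^2 n)$. For $r\ge2$, it is consistent against all alternatives with a finite $r$th moment if and only if $c_n=O(\log^r n)$. In one dimension, consistency is uniform over all distributions at a fixed Kolmogorov distance from the normal family. No fixed set of points gives consistency against all alternatives. Since the statistic can be of much smaller order than $n$, the proof uses distribution-free anti-concentration bounds in place of a law of large numbers.
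\end{abstract}

\section{Introduction}\label{sec:intro}
A test of normality intended for general use should eventually reject any non-normal distribution. For the BHEP test, which is built on the empirical characteristic function, this was proved by \citet{csorgo}. Tests built on the empirical moment generating function are harder to analyse, because the function they estimate may be infinite. The consistency theorems of \citet{hjg}, \citet{hjm} and \citet{hv} assume that it is finite everywhere, and consistency without this assumption is left there as a conjecture; see also the survey of \citet{eh}. In this article we remove the assumption for the test of \citet{clty} and determine the worst-case growth of its statistic.

Let $X,X_1,\ldots,X_n$ be independent random vectors in $\R^p$ with common law $P$, and let $\mathcal N_p$ be the family of non-degenerate normal laws. The hypotheses are
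\[
H_0:P\in\mathcal N_p\qquad\text{and}\qquad H_1:P\notin\mathcal N_p .
\]
Write $\overline X_n$ and $S_n$ for the sample mean and the sample covariance matrix with divisor $n$. Put $Z_{n,i}:=S_n^{-1/2}(X_i-\overline X_n)$, using the symmetric square root, and let $H_{\Lambda^{(n)}}$ be the Hessian of
$\Lambda^{(n)}(t):=\log(n^{-1}\sum_{i}e^{t^\top Z_{n,i}})$.
For a \emph{design} $t_1,\ldots,t_N\in\R^p$, \citet{clty} introduced
\[
H_N^{(n)}:=n\sum_{l=1}^N\sum_{i<j}H_{\Lambda^{(n)},ij}(t_l)^2,\qquad
D_N^{(n)}:=n\sum_{l=1}^N\sum_{j=1}^p\{H_{\Lambda^{(n)},jj}(t_{lj}e_j)-1\}^2,
\]
where $e_1,\ldots,e_p$ is the standard basis. For $p\ge2$ their statistic $T_N^{(n)}$ is the larger of the two, after each has been standardized by a simulated null mean and standard deviation. For $p=1$ they use $D_N^{(n)}$, up to the factor $n$. We work mainly with
\[
V_n:=H_N^{(n)}+D_N^{(n)} .
\]
If $S_n$ is singular, all the statistics are set to $\infty$.

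Theorem 2 of \citet{clty} gives the almost sure limits of $H_N^{(n)}/n$ and $D_N^{(n)}/n$ when the moment generating function is finite. Consistency follows once the design is fine enough for one limit to be positive. For applications they recommend drawing the points uniformly from a ball. Accordingly, unless the design is said to be fixed, we assume:
\begin{itemize}
\item[(D)] $N\ge1$ is fixed, the design is independent of the data and does not depend on $n$, and each $t_l$ has a Lebesgue density.
\end{itemize}
Probabilities are taken over both the data and the design. Our main result, which combines Theorems \ref{thm:main} and \ref{thm:sharp}, is that the test rejecting for $V_n>c_n$, where $c_n\ge0$, satisfies
\begin{equation}\label{eq:summary}
\begin{gathered}
\PP(V_n>c_n)\to1\ \text{ for every }P\notin\mathcal N_p\text{ with }\E\|X\|^r<\infty\\
\text{if and only if}\qquad
\begin{cases}c_n=o(\log^2n),&0\le r<2,\\ c_n=O(\log^rn),&r\ge2.\end{cases}
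\end{gathered}
\end{equation}
The case $r=0$ imposes no condition on $P$, not even continuity. In particular, the test based on $T_N^{(n)}$ at a fixed level is consistent against every alternative.

The idea that one random point suffices to detect a nonzero analytic function goes back at least to \citet{bierens}; see also \citet{crsg}. We use it for light-tailed alternatives. It does not cover heavy tails, for the following reason. The matrix $H_{\Lambda^{(n)}}(t)$ is the covariance of the residuals under weights proportional to $e^{t^\top Z_{n,i}}$. These weights may concentrate on a distant cluster, and that cluster may be normal with identity covariance. The bias is then negligible, and the test can reject only because the cluster contains a small fraction $w$ of the sample, which inflates the fluctuations by $w^{-1/2}$. We show that this is essentially the worst case. To hide the rest of the sample, the cluster must lie at a distance at least of order $\log n$. Chebyshev's inequality then gives $w=O(\log^{-2}n)$, which accounts for the threshold in \eqref{eq:summary}.

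Section \ref{sec:null} recalls the null limit and shows that a fixed design is never enough. Section \ref{sec:cons} establishes consistency, and Section \ref{sec:sharp} shows that the thresholds are exact. Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Asymptotic Null Distribution}\label{sec:null}
Let $C_n(\theta)$ be the covariance matrix of $X_1,\ldots,X_n$ under weights proportional to $e^{\theta^\top X_i}$. Then
\begin{equation}\label{eq:HC}
H_{\Lambda^{(n)}}(t)=S_n^{-1/2}C_n(S_n^{-1/2}t)S_n^{-1/2}.
\end{equation}
Under $H_0$ the law of the residuals is free of the parameters, so we may take $P=N_p(0,\Ip)$. With $g(x;t):=e^{t^\top x-\|t\|^2/2}\{(x-t)(x-t)^\top-\Ip\}$, the expansion in Theorem 1 of \citet{clty} can be written as
\begin{equation}\label{eq:null}
\sqrt n\{H_{\Lambda^{(n)}}(t)-\Ip\}=\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i;t)-g(X_i;0)\}+o_p(1).
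\end{equation}
Hence, for almost every design, $D_N^{(n)}$ and (if $p\ge2$) $H_N^{(n)}$ converge in distribution to squared norms of nonzero centred Gaussian vectors. These limits have no atoms. Means and standard deviations computed from a fixed number (at least two) of simulated null samples are therefore $O_p(1)$, and so are the reciprocals of the standard deviations. It follows that the null quantiles of $T_N^{(n)}$ at a fixed level are $O_p(1)$.

For a fixed design, the null limit is shared by some alternatives. This is why we assume (D).

\begin{prop}\label{prop:fixed}
For every fixed design there is a law $P\notin\mathcal N_p$, with a smooth density and an everywhere finite moment generating function, under which $(H_N^{(n)},D_N^{(n)})$ has the same limit distribution as under $H_0$.
\end{prop}

\section{Consistency}\label{sec:cons}
We first study one coordinate of the residuals. Fix a unit vector $e\in\R^p$, numbers $0<\tau<1<R$, and a sequence $K_n\ge1$ with $K_n=n^{o(1)}$. Put $z_i:=e^\top Z_{n,i}$, and let $\nu_n$ be the empirical law of $z_1,\ldots,z_n$. It has mean $0$ and variance $1$. Events involving the $z_i$ are always intersected with the event that $S_n$ is invertible. Define
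\begin{gather*}
\lambda(t):=\Lambda^{(n)}(te),\qquad m(t):=\lambda'(t),\qquad y_i(t):=z_i-m(t),\\
W_i(t):=\frac{e^{tz_i-\lambda(t)}}n,\qquad
\omega(t):=\frac{e^{tm(t)-\lambda(t)}}n,\qquad
\mu_t:=\sum_{i=1}^nW_i(t)\delta_{y_i(t)} .
\end{gather*}
Thus $\mu_t$ is the centred tilted empirical law, its variance is $\lambda''(t)$, and $\omega(t)$ is the weight of an observation at the tilted mean. Let $\Phi$ be the standard normal law, $\gamma_k$ its $k$th moment, and $d_K$ the Kolmogorov distance. Put
\[
L:=\log n,\qquad \ell:=\log\log n,\qquad J:=2\lfloor L/(20\ell)\rfloor,\qquad\beta:=10^{-3}.
\]
In this section, positive constants $c,C$ depend only on $p,\tau,R$.

The first two lemmas are deterministic. They hold uniformly over all $z_1,\ldots,z_n$ with mean $0$ and variance $1$. The first says that, at most points, an accurate variance forces many accurate moments.

\begin{lemma}\label{lem:flat}
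There is a nonrandom sequence $\varepsilon_n=n^{-1/2+o(1)}$ with the following property. Call $t\in[\tau,R]$ \emph{flat} if
\begin{equation}\label{eq:flat}
\Big|\int y^k\,d\mu_t-\gamma_k\Big|\le\varepsilon_nL^{4k},\qquad 0\le k\le J .
\end{equation}
For large $n$, the points $t\in[\tau,R]$ that satisfy $\sqrt n|\lambda''(t)-1|\le K_n$ but are not flat have Lebesgue measure at most $R/\ell$.
\end{lemma}

\begin{lemma}\label{lem:shape}
Fix $\epsilon>0$. For large $n$ and every flat $t$:
\begin{enumerate}[(a)]
\item $d_K(\mu_t,\Phi)\le CJ^{-1/2}$, and at least $c/\omega(t)$ indices satisfy $y_i(t)\in[0,1]$;
\item $\mu_t(|y|\ge L^{3/4})\le n^{-1/50}$ and $\omega(t)\le e^{-J/4}$;
\item if $d_K(\nu_n,\Phi)>\epsilon$, then $m(t)\ge L/(60R)$.
\end{enumerate}
\end{lemma}

Unless $\nu_n$ is nearly normal, a flat point therefore corresponds to a distant, nearly normal cluster of about $1/\omega(t)$ observations. The next two lemmas show that random sampling is unlikely to produce such a cluster with the required accuracy. The suprema are over all laws on $\R^p$.

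\begin{lemma}\label{lem:small}
$\sup_P\PP\{\text{there is a flat $t$ with }n\omega(t)>n^\beta\}\to0$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $\mathcal B_t(u)$ be the event that $t$ is flat, $\sqrt n|\lambda''(t)-1|\le K_n$, and $uK_n^2\le n\omega(t)\le n^\beta$. Then
\[
\lim_{u\to\infty}\limsup_{n\to\infty}\sup_P\int_\tau^R\PP\{\mathcal B_t(u)\}\,dt=0 .
\]
\end{lemma}

The difficulty in Lemma \ref{lem:large} is that the fluctuation of $S_n$ could cancel that of the cluster. We condition on a Gaussian approximation to the first two sample moments, and show by a dimension count that cancellation is possible only near finitely many values of $t$. The four lemmas give the following result, in which the law may change with $n$.

\begin{thm}\label{thm:marginal}
Let the $n$th sample be drawn from an arbitrary law $P_n$. Suppose that
\begin{equation}\label{eq:tail}
K_n^2\,\nu_n(|z|\ge a\log n)\to0\quad\text{in probability, for every }a>0 .
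\end{equation}
This holds automatically if $K_n=o(\log n)$. If $\theta$ is independent of the data and has a fixed Lebesgue density on $\R$, then for every $\epsilon>0$,
\[
\PP\big\{\sqrt n|\lambda''(\theta)-1|\le K_n,\ d_K(\nu_n,\Phi)>\epsilon\big\}\to0 .
\]
\end{thm}

Thus $D_N^{(n)}$ detects every alternative whose residuals do not have asymptotically normal marginals. The remaining alternatives turn out to have light tails, and $H_N^{(n)}$ detects them.

\begin{thm}\label{thm:main}
Assume (D), and let $P\notin\mathcal N_p$. Then $\PP(V_n>c_n)\to1$ in each of the following cases:
\begin{enumerate}[(a)]
\item $c_n=o(\log^2n)$;
\item $\E\|X\|^r<\infty$ and $c_n=O(\log^rn)$ for some $r\ge2$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Assume (D).
\begin{enumerate}[(a)]
\item At any fixed level, the test of \citet{clty} is consistent against every $P\notin\mathcal N_p$.
\item If $p=1$, $c_n=o(\log^2n)$ and $\epsilon>0$, then $\PP(V_n>c_n)\to1$ uniformly over all $P$ with $d_K(P,\mathcal N_1)\ge\epsilon$.
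\end{enumerate}
\end{cor}

\section{Least Favourable Alternatives}\label{sec:sharp}
We now construct the clusters described in the Introduction. Let $Y$ have mean zero, covariance $\Ip$ and an everywhere finite moment generating function. Let $\xi$ be uniform on $\{-1,1\}^p$, and let $G\sim N_p(0,\Ip)$ be independent of $\xi$. Given $\tau>0$, $r\ge2$ and $0<b\le1/4$, define, for $n$ large enough that $m\ge1$,
\begin{equation}\label{eq:mix}
\begin{gathered}
m:=\frac{\log n}\tau,\qquad w:=bm^{-r},\qquad s^2:=\frac{1-w(m^2+1)}{1-w}\in[1-2b,1],\\
P_n:=(1-w)\,\mathrm{Law}(sY)+w\,\mathrm{Law}(m\xi+G).
\end{gathered}
\end{equation}
This law has mean zero and covariance $\Ip$.

\begin{lemma}\label{lem:mix}
Fix a design with $|t_{lj}|\ge\tau$ for all $l,j$. Under $P_n$, the variable $wV_n$ converges in distribution to the squared norm of a centred Gaussian vector whose law does not depend on that of $Y$.
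\end{lemma}

Repeating the construction along a sparse sequence of sample sizes produces a single alternative.

\begin{thm}\label{thm:sharp}
Assume (D).
\begin{enumerate}[(a)]
\item If $\limsup c_n/\log^2n>0$, there is a law $P\notin\mathcal N_p$, with finite moments of all orders below $2$, such that $\liminf\PP(V_n>c_n)<1$.
\item If $r\ge2$ and $\limsup c_n/\log^rn=\infty$, there is a law $P\notin\mathcal N_p$, with $\E\|X\|^r<\infty$, such that $\liminf\PP(V_n>c_n)=0$.
\end{enumerate}
In both cases $P$ can be taken to be a countable mixture of non-degenerate normal laws.
\end{thm}

\section{Conclusion}\label{sec:concl}
With randomly drawn points, the Hessian test needs neither a moment condition nor a large $N$ to be consistent. Any critical values with $c_n\to\infty$ and $c_n=o(\log^2n)$ make both error probabilities vanish. The growth of order $n$ found by \citet{clty} for light tails does not persist: under a moment condition of any given order, the worst-case growth is a power of $\log n$.

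Our results are asymptotic, and the constants in the proofs give no useful bound at moderate $n$. Also, Theorem \ref{thm:main} says that the power given the design tends to one in probability. We have not determined whether, for each heavy-tailed alternative, it does so for almost every design.

\section{Appendix}
Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, and $A^+$ is the Moore--Penrose inverse of $A$. Symbols introduced in a proof are local to it.

\subsection{Proofs for Section \ref{sec:null}}
\begin{proof}[Proof of \eqref{eq:null} and Proposition \ref{prop:fixed}]
Suppose that $P$ has mean zero, covariance $\Ip$ and an everywhere finite moment generating function. The matrix $C_n(\theta)$ is a smooth function of the averages $n^{-1}\sum_iX_i^\alpha e^{\theta^\top X_i}$ over multi-indices $|\alpha|\le2$. If $\theta=t+O_p(n^{-1/2})$, Taylor's formula and the law of large numbers give
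\begin{equation}\label{eq:taylor}
\frac1n\sum_iX_i^\alpha e^{\theta^\top X_i}
=\frac1n\sum_iX_i^\alpha e^{t^\top X_i}+(\theta-t)^\top\E(XX^\alpha e^{t^\top X})+o_p(n^{-1/2}).
\end{equation}
For $P=N_p(0,\Ip)$ the tilted population covariance is constant in $\theta$, so the delta method yields
\begin{equation}\label{eq:Cexp}
C_n(\theta)=\Ip+\frac1n\sum_ig(X_i;t)+o_p(n^{-1/2}).
\end{equation}
Together with \eqref{eq:HC}, this gives \eqref{eq:null}.

Now let $\mathcal T$ consist of $0$, the $t_l$ and the $t_{lj}e_j$. By \eqref{eq:HC}, \eqref{eq:taylor} and the delta method, $(H_{\Lambda^{(n)}}(t))_{t\in\mathcal T}$ is asymptotically normal. Its centre and limiting covariance depend on $P$ only through the finitely many numbers $\E(X^\alpha e^{s^\top X})$ with $|\alpha|\le4$ and $s\in\mathcal T+\mathcal T$. Let $\phi$ be the $N_p(0,\Ip)$ density. Since only finitely many linear conditions are imposed, there is a nonzero smooth compactly supported $k$ with $|k|\le1/2$ and $\int x^\alpha e^{s^\top x}k(x)\phi(x)\,dx=0$ for all these $\alpha,s$. The density $(1+k)\phi$ has mean zero and covariance $\Ip$ but differs from $\phi$, so it has the required properties.
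\end{proof}

\subsection{Proofs for Section \ref{sec:cons}}
We often omit the argument $t\in[\tau,R]$. Since $\lambda$ is convex and $\lambda(0)=\lambda'(0)=0$, we have $0\le\lambda\le tm$. Also $\max_iy_i\ge0$. Hence
\begin{equation}\label{eq:basic}
W_i=\omega e^{ty_i},\qquad \frac1n\le\omega\le\max_iW_i\le1,\qquad\max_iy_i\le L/\tau .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $s$ be complex with $|s|\le\tau/(15L)$. If $|y_i|\le3L/\tau$, then $|e^{sy_i}-1|\le1/4$. Otherwise $y_i<-3L/\tau$ by \eqref{eq:basic}, and $W_i|e^{sy_i}-1|\le2e^{-\tau|y_i|/2}\le2n^{-3/2}$. So $\int e^{sy}d\mu_t$ is within $1/2$ of $1$. Cauchy's estimate for its logarithm gives
\begin{equation}\label{eq:cauchy}
|\lambda^{(k)}(t)|\le k!\,(CL)^k,\qquad k\ge2,\quad t\in[\tau,R].
\end{equation}

Put $f:=\lambda''-1$ and $E:=\{t\in[\tau,R]:|f(t)|\le K_n/\sqrt n\}$. Divide $[\tau,R]$ into intervals of equal length $h\in[L^{-2},2L^{-2}]$. Discard those in which $E$ has measure less than $h/\ell$. This removes a part of $E$ of measure at most $R/\ell$. We show that every point of a remaining interval is flat.

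Let $d:=\lceil L/\ell\rceil$. The interval contains $d$ points of $E$ with gaps at least $h/(\ell d)$. Let $q$ be the polynomial of degree less than $d$ that interpolates $f$ there. Differentiating Lagrange's formula, we obtain on the interval, for $0\le k\le J$,
\[
|q^{(k)}|\le\frac{K_n}{\sqrt n}\Big(\frac dh\Big)^k\sum_{i=1}^d\frac{(\ell d)^{d-1}}{(i-1)!(d-i)!}
\le\frac{K_n}{\sqrt n}\Big(\frac dh\Big)^k(6\ell)^d .
\]
By Rolle's theorem, $(f-q)^{(k)}$ has at least $d-k$ zeros in the interval. Hence, by \eqref{eq:cauchy},
\[
|(f-q)^{(k)}|\le\frac{h^{d-k}}{(d-k)!}(d+2)!\,(CL)^{d+2}
\le\Big(\frac{d+2}h\Big)^k(d+2)^2(CL)^2(ChL)^d .
\]
Here $(6\ell)^d=n^{o(1)}$, $(ChL)^d=n^{-1+o(1)}$ and $(d+2)/h\le L^3$. So there is a nonrandom $\varepsilon_n=n^{-1/2+o(1)}$ such that, for $k\le J$, the $k$th cumulants of $\mu_t$ and $\Phi$ differ by at most $\varepsilon_nL^{3k}$.

The $k$th moment is a sum, over at most $k^k$ partitions, of products of cumulants. Write each cumulant as its normal value plus an error and expand. Each product gives at most $2^k$ terms, and each term containing an error is at most $\varepsilon_nL^{3k}$ in absolute value. Since $2k\le L$, this proves \eqref{eq:flat}.
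\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
Since $L^{4J}\le n^{2/5}$, all errors in \eqref{eq:flat} are at most $\eta:=n^{-1/11}$. As $\gamma_{2k}\le k^k$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\mu_t(|y|\ge x)\le2(k/x^2)^k,\qquad x>0,\quad1\le k\le J/2 .
\end{equation}

(a) By Taylor's formula and $\gamma_J/J!\le(3/J)^{J/2}$, the characteristic function of $\mu_t$ satisfies
\[
|\hat\mu_t(s)-e^{-s^2/2}|\le\eta|s|e^{|s|}+3(3s^2/J)^{J/2}.
\]
Esseen's inequality states that $d_K(\mu_t,\Phi)\le C\int_{-T}^T|\hat\mu_t(s)-e^{-s^2/2}|\,|s|^{-1}ds+C/T$. Taking $T=\sqrt J/2$ proves the first claim. It follows that $\mu_t([0,1])\ge1/4$, while each index with $y_i\in[0,1]$ has weight at most $e^R\omega$.

(b) Taking $k=J/2$ and $x=L^{3/4}$ in \eqref{eq:markov} gives the bound $2L^{-J/4}=n^{-1/40+o(1)}$. Next let $q(y):=y^{J/2-2}(y+\sqrt{J-3})$. Then $\int q^2d\Phi=2\gamma_{J-2}$ and $\int yq^2d\Phi=2\sqrt{J-3}\,\gamma_{J-2}$. Replacing $\Phi$ by $\mu_t$ changes each integral by $O(\eta J)$. Therefore
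\[
\max_iy_i\ge\frac{\int yq^2d\mu_t}{\int q^2d\mu_t}=(1+o(1))\sqrt J .
\]
By \eqref{eq:markov}, the largest observation has weight at most $2(1/2+o(1))^{J/2}\le e^{-J/4}$. This weight is at least $\omega$.

(c) At least $3n/4$ indices have $|z_i|\le2$. Their total weight is at least $\frac34e^{-2R-Rm}$, and they satisfy $|y_i|\ge m/2$ if $m\ge4$. If $m>2L^{3/4}$, part (b) gives $\frac34e^{-2R-Rm}\le n^{-1/50}$, so $m\ge L/(60R)$. If $8\le m\le2L^{3/4}$, then \eqref{eq:markov} with $k=\lceil m\rceil$ gives $\frac34e^{-2R-Rm}\le2(8/m)^m$, so $m\le C$.

It remains to show that $\nu_n\to\Phi$ weakly along any sequence of configurations, with $n\to\infty$, that have a flat point with $m\le C$. Pass to a subsequence along which $t$, $m$ and $\lambda\in[0,tm]$ converge. The measure $\nu_n$ is obtained by shifting $\mu_t$ by $m$ and multiplying by $e^{\lambda-tz}$. By (a), it converges vaguely to a multiple of a normal law with variance $1$. Since $\nu_n$ has mean $0$ and variance $1$, the limit has mass $1$ and mean $0$. So the limit is $\Phi$.
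\end{proof}

The next proof combines the double sample of \citet{vc} with a chain argument in the spirit of the Littlewood--Offord inequality of \citet{erdos}.

\begin{proof}[Proof of Lemma \ref{lem:small}]
Draw $2n$ independent observations and condition on them. Form an index set $I$ by including each index independently with probability $1/2$. Given $|I|=n$, the selected observations can serve as our sample, and $\PP(|I|=n)\ge1/(2n+1)$. It suffices to bound the probability that $|I|=n$ and the event in the lemma occurs by a quantity smaller than every power of $1/n$. Put $B:=\lceil\ell^2\rceil$ and define the bins
$\Delta_b:=[(2b-2)/(2B),(2b-1)/(2B)]$ for $1\le b\le B$.

\emph{Discretization.} Suppose that the event occurs for $I$ at the point $t$. Then $y_i$ is an affine function of $X_i$, and $|y_i|\le2\sqrt n$ for $i\in I$. Choose $p+1$ selected observations spanning a simplex of maximal volume. Every selected observation has barycentric coordinates in $[-1,1]$ with respect to it. Round the values of the affine function at the vertices to multiples of $n^{-3}$. This defines a new affine function, with values $\hat y_1,\ldots,\hat y_{2n}$ at the observations, and $|\hat y_i-y_i|\le(p+1)n^{-3}$ for $i\in I$. Round $t$ and $\log\omega$ in the same way to get $\hat t>0$ and $\hat\omega$. The triple $(\hat y,\hat t,\hat\omega)$ belongs to a list of at most $n^C$ triples that does not depend on $I$.

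For $i\in I$ we have $\hat\omega e^{\hat t\hat y_i}=W_i\{1+O(n^{-5/2})\}$. Also $L^{4B}=n^{o(1)}$ and, by flatness, $\int(1+|y|)^Bd\mu_t=n^{o(1)}$. So \eqref{eq:flat} gives a nonrandom $\varepsilon_n'=n^{-1/2+o(1)}$ such that
\begin{equation}\label{eq:linear}
\Big|\sum_{i\in I}\hat\omega e^{\hat t\hat y_i}\hat y_i^k-\gamma_k\Big|\le\varepsilon_n',\qquad0\le k<B .
\end{equation}
By Lemma \ref{lem:shape}(a), the middle half of each bin has $\mu_t$-mass at least $c/B$. Using Lemma \ref{lem:shape}(b) as well, we see that the triple satisfies
\begin{equation}\label{eq:admissible}
\tfrac12n^{-1+\beta}\le\hat\omega\le2e^{-J/4},\qquad
k_b:=\#\{i\le2n:\hat y_i\in\Delta_b\}\ge\frac c{B\hat\omega}\quad\text{for all }b .
\end{equation}

\emph{One triple.} Fix a triple satisfying \eqref{eq:admissible}. We bound the probability of \eqref{eq:linear}. In each bin, generate the selection by ordering the $k_b$ indices at random and taking the first $r_b$, where the $r_b$ are independent $\mathrm{Bin}(k_b,1/2)$ variables. Condition on the orderings and on the selection outside the bins.

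Suppose that two count vectors $(r_b)$ and $(r_b')$ both satisfy \eqref{eq:linear}. The difference $\sigma$ of the two weighted measures is supported on the bins and has constant sign on each. Choose a polynomial $q$ of degree less than $B$, with leading coefficient $\pm1$ and with roots at midpoints of gaps between bins, such that $q\sigma\ge0$. The absolute values of its coefficients sum to at most $2^B$, and $|q|\ge(4B)^{-B}$ on the bins. Hence
\[
(4B)^{-B}\hat\omega\sum_b|r_b-r_b'|\le\int q\,d\sigma\le2^{B+1}\varepsilon_n' .
\]
As $(8B)^B=n^{o(1)}$, each $r_b$ is confined to at most $1+n^{-1/2+o(1)}/\hat\omega$ values. Each value has probability at most $k_b^{-1/2}$. By \eqref{eq:admissible}, the probability of \eqref{eq:linear} is at most
\[
\Big\{C\sqrt B\big(\hat\omega^{1/2}+n^{-1/2+o(1)}\hat\omega^{-1/2}\big)\Big\}^B
\le\Big\{C\ell\big(e^{-J/8}+n^{-\beta/2+o(1)}\big)\Big\}^B\le e^{-JB/9}.
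\]
Since $JB\ge cL\ell$, a union bound over the list completes the proof.
\end{proof}

Lemma \ref{lem:large} needs three auxiliary lemmas. The first is a relative perturbation bound of the kind studied by \citet{mathias}. What matters is that no condition number appears. Write $\tilde x:=(1,x^\top)^\top$. A positive definite matrix of order $p+1$ with top left entry $1$ can be written as
\[
\Gamma=\begin{pmatrix}1&b^\top\\b&S+bb^\top\end{pmatrix},\qquad\text{and we put}\quad Z_\Gamma(x):=S^{-1/2}(x-b).
\]
Then $\tilde x^\top\Gamma^{-1}\tilde x=1+\|Z_\Gamma(x)\|^2$. If $\Gamma$ is not positive definite, put $Z_\Gamma:=0$.

\begin{lemma}\label{lem:perturb}
Let $\Gamma,\Gamma'$ be symmetric with top left entry $1$. Suppose that $\Gamma$ is positive definite and $\eta:=\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|\le1/4$. Then $\Gamma'$ is positive definite, and $\|Z_{\Gamma'}(x)-Z_\Gamma(x)\|\le C\eta(1+\|Z_\Gamma(x)\|)$ for all $x$.
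\end{lemma}

\begin{proof}
Let $\Psi$ be the matrix that maps $\tilde x$ to $(1,Z_\Gamma(x)^\top)^\top$. Then $\Psi\Gamma^{1/2}$ is orthogonal, so $\Psi\Gamma'\Psi^\top$ is within $\eta$ of the identity. Reading off its blocks, we find that $v:=S^{-1/2}(b'-b)$ satisfies $\|v\|\le\eta$, and that $\|S^{-1/2}S'S^{-1/2}-\Ip\|\le2\eta$. In particular $\|S'^{-1/2}S^{1/2}\|\le\sqrt2$. If $Su=\sigma^2u$ and $S'u'=\alpha^2u'$ with $\sigma,\alpha>0$, then
\[
u'^\top S'^{-1/2}(S'-S)S^{-1/2}u=(1+\alpha/\sigma)\,u'^\top(\Ip-S'^{-1/2}S^{1/2})u .
\]
Summing squares over orthonormal eigenbases gives, in Frobenius norm,
\[
\|\Ip-S'^{-1/2}S^{1/2}\|_F\le\|S'^{-1/2}(S'-S)S^{-1/2}\|_F\le2\sqrt{2p}\,\eta .
\]
Finally, $Z_{\Gamma'}(x)=S'^{-1/2}S^{1/2}(Z_\Gamma(x)-v)$.
\end{proof}

The second is a simple form of the strong anti-concentration inequality of \citet{kane}.

\begin{lemma}\label{lem:kane}
Let $Y$ be Gaussian in $\R^3$, with any mean and any covariance $\Omega$, and let $Q$ be a polynomial of degree at most $2$. Then $\PP\{|Q(Y)|<\eta\|\Omega^{1/2}\nabla Q(Y)\|\}\le21\eta$ for all $\eta>0$.
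\end{lemma}

\begin{proof}
An affine substitution reduces the claim to a standard normal $Y$. For a nonzero polynomial $q$ of degree at most $2$ in one variable, $q'(x)/q(x)$ is the sum of $1/(x-\zeta)$ over its roots $\zeta$. So $|q(x)|<\eta|q'(x)|$ forces $x$ to be within $2\eta$ of a root, which has normal probability at most $4\eta$. Apply this in each coordinate with $\sqrt3\eta$ in place of $\eta$.
\end{proof}

The third is the dimension count. For $\cI\subset\{1,\ldots,n\}$, define $\psi(t)\in\R^{\cI}$ by
\[
\psi_i(t):=W_i(t)\{y_i(t)^2+\lambda''(t)-2\}.
\]

\begin{lemma}\label{lem:dim}
For every $d\ge1$ and $\delta>0$ there is $\kappa>0$ such that the following holds for large $n$, uniformly in $z_1,\ldots,z_n$. Suppose that $|\cI^c|\le n^{1-3\beta/2}$ and that $\cV\subset\R^{\cI}$ is a subspace of dimension at most $d$. Then the flat points $t$ with $n\omega(t)\le n^\beta$ and $\dist(\psi(t),\cV)^2\le\kappa\omega(t)$ have Lebesgue measure at most $2d\delta$.
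\end{lemma}

\begin{proof}
Otherwise there are such points $s_0,\ldots,s_d$ at mutual distances at least $\delta$. The projections on $\cV$ of the $d+1$ vectors $\omega(s_l)^{-1/2}\psi(s_l)$ are linearly dependent. After relabelling, there are coefficients with $a_0=1$ and $|a_l|\le1$ such that $v:=\sum_la_l\omega(s_l)^{-1/2}\psi(s_l)$ satisfies $\|v\|^2\le(d+1)^2\kappa$.

Write $y_i=y_i(s_0)$. Then $v_i=\omega(s_0)^{1/2}F(y_i)$, where $F$ is a linear combination of the functions $y^ke^{s_ly}$, $0\le k\le2$, $0\le l\le d$. The coefficient of $y^2e^{s_0y}$ is $1$. By \eqref{eq:basic},
\[
\|v\|^2\ge e^{-R}\int F^2d\mu',\qquad\mu':=\sum_{i\in\cI,\ y_i\in[0,1]}W_i(s_0)\delta_{y_i}.
\]
The indices outside $\cI$ with $y_i\in[0,1]$ have total weight at most $e^Rn^{-\beta/2}$. By Lemma \ref{lem:shape}(a), the Gram matrix of the functions $y^ke^{s_ly}$ under $\mu'$ is therefore uniformly within $o(1)$ of their Gram matrix under $\Phi$ restricted to $[0,1]$. The functions are linearly independent, and the $\delta$-separated tuples in $[\tau,R]^{d+1}$ form a compact set. So the smallest eigenvalue is bounded below by a positive constant $\kappa_0$ depending only on $d,\delta,\tau,R$. Thus $\|v\|^2\ge e^{-R}\kappa_0$, a contradiction for small $\kappa$.
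\end{proof}

We also use Theorem 1.1 of \citet{zhai}, in the following form. If $\xi_1,\ldots,\xi_k$ are independent, identically distributed and centred in $\R^a$, with $\|\xi_i\|\le M$, then their sum can be coupled with a centred Gaussian vector $\xi^*$ of the same covariance so that
\begin{equation}\label{eq:zhai}
\E\Big\|\sum_{i=1}^k\xi_i-\xi^*\Big\|^2\le25aM^2(1+\log k)^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:large}]
We write $x\lesssim y$ for $x\le CL^Cy$. A statement holds \emph{with high probability} if the probability that $S_n$ is invertible and the statement fails tends to $0$, uniformly in $P$ and $t$. Once such a statement is established, we work on the event where it holds. Put $\Gamma:=n^{-1}\sum_i\tilde X_i\tilde X_i^\top$ and $z(x):=e^\top Z_\Gamma(x)$, so that $z_i=z(X_i)$.

\emph{Step 1: conditioning on outlying observations.}
Let $n_0:=\lceil n^{2\beta}\rceil$ and
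\[
G:=\sum_{i\le n_0}\tilde X_i\tilde X_i^\top,\qquad
\cE:=\{x:\tilde x\tilde x^\top\preceq G\},\qquad
\cI_0:=\{i>n_0:X_i\in\cE\}.
\]
For $x\in\cE$ we have $\tilde x=G^{1/2}v(x)$, where $v(x):=(G^{1/2})^+\tilde x$ has norm at most $1$. Consider the $n_0+1$ vectors $\tilde X_1,\ldots,\tilde X_{n_0},\tilde X_n$. Their leverages $\tilde X_i^\top(G+\tilde X_n\tilde X_n^\top)^+\tilde X_i$ sum to at most $p+1$, and $X_n\notin\cE$ exactly when its leverage exceeds $1/2$. By exchangeability, $\PP(X_n\notin\cE)\le2(p+1)/(n_0+1)$. Exchangeability also gives $\E\{\tr(\Gamma^{-1}G);\,S_n\text{ invertible}\}\le(p+1)n_0$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:pilot}
|\cI_0^c|\lesssim n^{1-2\beta},\qquad\|\Gamma^{-1/2}G^{1/2}\|\lesssim n^\beta,\qquad\sup_{x\in\cE}\|Z_\Gamma(x)\|\lesssim n^\beta .
\end{equation}

Let $\cG_0$ be generated by $\cI_0$ and $(X_i)_{i\notin\cI_0}$. Given $\cG_0$, the other observations are independent with law $P_0:=P(\cdot\mid\cE)$. Put $\bar\Gamma:=\E(\Gamma\mid\cG_0)$ and $\bar z:=e^\top Z_{\bar\Gamma}$; here only bounded observations are averaged, so no moments are needed. We have $\Gamma-\bar\Gamma=n^{-1}G^{1/2}A_0G^{1/2}$, where $A_0$ is the conditionally centred sum of the bounded matrices $v(X_i)v(X_i)^\top$, $i\in\cI_0$. So $\|A_0\|\lesssim\sqrt n$ with high probability, and Lemma \ref{lem:perturb} applies with $\eta\lesssim n^{-1/2+2\beta}$. Write $z(x)-\bar z(x)=a^\top\tilde x$. Then $a^\top\Gamma a=n^{-1}\sum_i(z_i-\bar z(X_i))^2\le C\eta^2$. With $h:=G^{1/2}a$, this gives
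\begin{equation}\label{eq:h}
z(x)-\bar z(x)=h^\top v(x)\quad(x\in\cE),\qquad\|h\|\lesssim n^{-1/2+3\beta}.
\end{equation}

Choose a $\cG_0$-measurable quantile $q$ with $P_0(\bar z>q)\le n^{-2\beta}\le P_0(\bar z\ge q)$, and let
\[
\cI:=\{i\in\cI_0:\bar z(X_i)\le q\}.
\]
Let $\cG$ be generated by $\cG_0$, $\cI$ and $(X_i)_{i\notin\cI}$. Given $\cG$, the $X_i$ with $i\in\cI$ are independent with law $P_1:=P_0(\cdot\mid\bar z\le q)$. By \eqref{eq:pilot}, \eqref{eq:h} and the inequalities of Markov and Chebyshev, with high probability,
\begin{equation}\label{eq:counts}
|\cI^c|\le n^{1-3\beta/2},\qquad\#\{i:z_i\ge q-1\}\ge n^{1-2\beta}/4,\qquad\max_{i\in\cI}z_i\le q+1 .
\end{equation}
Let $\cV\subset\R^{\cI}$ consist of the vectors $(\pi(X_i))_{i\in\cI}$, where $\pi$ is a polynomial of degree at most $2$. Its dimension is at most $d:=(p+1)(p+2)/2$. Neither $\cI$ nor $\cV$ depends on $t$.

For $b\ge1$, let $\mathcal C_t(b)$ be the event that $t$ is flat and
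\[
\sqrt n|\lambda''(t)-1|\le K_n,\qquad n\omega(t)\le n^\beta,\qquad\dist(\psi(t),\cV)\ge bK_n/\sqrt n .
\]
In Steps 2--4 we prove that, uniformly in $P$ and $t$,
\begin{equation}\label{eq:anti}
\PP\{\mathcal C_t(b)\}\le Cb^{-1/2}+o(1).
\end{equation}

\emph{Step 2: Gaussian coupling.}
Fix $t$ and define
\[
f(s):=e^{t(s-q)}\big(1,\ s-q,\ (s-q)^2\big)^\top,\qquad Y=(Y_0,Y_1,Y_2)^\top:=\sum_{i=1}^nf(z_i).
\]
The functions $f,f',f''$ are bounded by $C$ on $(-\infty,q+1]$, and $Y_0\ge cn^{1-2\beta}$ by \eqref{eq:counts}. For an affine function $\zeta$, put
\begin{gather*}
F(\zeta):=\sum_{i\notin\cI}f(\zeta(X_i))+|\cI|\int f(\zeta)\,dP_1,\\
A:=\sum_{i\in\cI}\Big\{v(X_i)v(X_i)^\top-\int vv^\top dP_1\Big\},\qquad
B:=\sum_{i\in\cI}\Big\{f(\bar z(X_i))-\int f(\bar z)\,dP_1\Big\}.
\end{gather*}
By \eqref{eq:h}, $f(z)=f(\bar z)+f'(\bar z)v^\top h+O(\|h\|^2)$ uniformly on $\cE\cap\{\bar z\le q\}$. The conditionally centred sum over $\cI$ of $f'(\bar z(X_i))v(X_i)^\top$ has norm $\lesssim\sqrt n$ with high probability. Thus
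\begin{equation}\label{eq:lin}
\|Y-F(z)-B\|\lesssim\sqrt n\|h\|+n\|h\|^2\lesssim n^{6\beta}.
\end{equation}

Apply \eqref{eq:zhai} conditionally on $\cG$, enlarging the probability space. We obtain a pair $(A^*,B^*)$ that is conditionally centred Gaussian with the conditional covariance of $(A,B)$, and $\|A-A^*\|+\|B-B^*\|\lesssim1$ with high probability. Define
\[
\Gamma^*:=\E(\Gamma\mid\cG)+n^{-1}G^{1/2}A^*G^{1/2},\qquad z^*:=e^\top Z_{\Gamma^*},\qquad Y^*:=F(z^*)+B^* .
\]
Almost surely $A^*$ lies in the linear span of the possible values of $A$. So $\Gamma^*$ is symmetric with top left entry $1$. Since $\Gamma^*-\Gamma=n^{-1}G^{1/2}(A^*-A)G^{1/2}$, Lemma \ref{lem:perturb} and \eqref{eq:pilot} give
\begin{equation}\label{eq:zstar}
|z^*(x)-z(x)|\lesssim n^{-1+2\beta}(1+\|Z_\Gamma(x)\|),\qquad x\in\R^p .
\end{equation}

The vector $F(z^*)$ is determined by $(\cG,A^*)$. Given $(\cG,A^*)$, therefore, $Y^*$ is Gaussian, with covariance
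\[
\Omega:=|\cI|\int\rho\rho^\top dP_1 .
\]
Here $\rho$ is the residual of $f(\bar z)$ after componentwise projection in $L^2(P_1)$ on the constants and the entries of $vv^\top$. Each component of $f(\bar z)-\rho$ is a polynomial of degree at most $2$.

\emph{Step 3: $Y^*$ is close to $Y$.}
Work on $\mathcal C_t(b)$. By Lemma \ref{lem:shape}(a), at least $cn^{1-\beta}$ indices have $z_i\ge m$. By \eqref{eq:counts}, one of them lies in $\cI$, so $m\le q+1$. Also $q-1\le\max_iz_i\le m+L/\tau$. Hence $|m-q|\lesssim1$ and $\|Y\|\lesssim Y_0$. Moreover, Lemma \ref{lem:shape}(b) gives
\[
\max_iW_i\le\max\{\omega e^{RL^{3/4}},n^{-1/50}\}=n^{-1/50}.
\]

We compare $F(z^*)$ with $F(z)$. By \eqref{eq:pilot} and \eqref{eq:zstar}, the integral terms differ by $\lesssim n^{3\beta}$. Since $\sum_i\|Z_{n,i}\|^2=np$, the bound \eqref{eq:zstar} is $o(1)$ at every observation. Using $e^{t(z_i-q)}=Y_0W_i$ and the mean value theorem, the sums over $\cI^c$ differ by
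\begin{align*}
&\lesssim Y_0n^{-1+2\beta}\sum_iW_i(1+\|Z_{n,i}\|)(1+y_i^2)\\
&\lesssim Y_0n^{-1+2\beta}\Big(n\max_iW_i\Big)^{1/2}\Big\{\int(1+y^2)^2d\mu_t\Big\}^{1/2}
\lesssim Y_0n^{-1/2+2\beta-1/100}.
\end{align*}
Recall that $\beta=10^{-3}$. Together with \eqref{eq:lin}, this yields
\begin{equation}\label{eq:close}
\|Y^*-Y\|\le Y_0n^{-1/2-1/200}.
\end{equation}

\emph{Step 4: anti-concentration.}
Let $Q(Y):=Y_0Y_2-Y_1^2-Y_0^2$. Direct calculation gives
\[
Q(Y)=Y_0^2(\lambda''-1),\qquad\nabla Q(Y)^\top f(z_i)=Y_0^2\psi_i .
\]
By \eqref{eq:close}, $|Q(Y^*)|\le2K_nY_0^2/\sqrt n$. By \eqref{eq:h} and \eqref{eq:close}, the distance between the vectors $(\nabla Q(Y^*)^\top f(\bar z(X_i)))_{i\in\cI}$ and $Y_0^2\psi$ is
\[
\lesssim\sqrt n\,(\|Y^*-Y\|+Y_0\|h\|)\lesssim Y_0n^{3\beta},
\]
and so is $o(Y_0^2/\sqrt n)$. The first of these vectors differs from $(\nabla Q(Y^*)^\top\rho(X_i))_{i\in\cI}$ by an element of $\cV$. Consequently,
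\[
\Big[\sum_{i\in\cI}\{\nabla Q(Y^*)^\top\rho(X_i)\}^2\Big]^{1/2}\ge\frac{bK_nY_0^2}{2\sqrt n}.
\]
The $\rho(X_i)$ lie almost surely in the range of $\Omega$, and $\sum_{i\in\cI}\rho(X_i)^\top\Omega^+\rho(X_i)$ has mean at most $3$. So $\sum_{i\in\cI}\rho(X_i)\rho(X_i)^\top\preceq b\,\Omega$ outside an event of probability at most $3/b$. Outside that event we obtain
\[
|Q(Y^*)|<5b^{-1/2}\|\Omega^{1/2}\nabla Q(Y^*)\| .
\]
By Lemma \ref{lem:kane}, applied conditionally on $(\cG,A^*)$, this inequality has probability at most $105b^{-1/2}$. This proves \eqref{eq:anti}.

\emph{Step 5: integration over $t$.}
Fix $\delta>0$ and take $\kappa$ from Lemma \ref{lem:dim}. On $\mathcal B_t(u)$, either $\dist(\psi(t),\cV)^2\le\kappa\omega(t)$ or $\mathcal C_t(\sqrt{\kappa u})$ occurs. By Fubini's theorem, \eqref{eq:counts}, Lemma \ref{lem:dim} and \eqref{eq:anti}, for $u\ge1/\kappa$,
\[
\sup_P\int_\tau^R\PP\{\mathcal B_t(u)\}\,dt\le2d\delta+C(\kappa u)^{-1/4}+o(1).
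\]
Let $n\to\infty$, then $u\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marginal}]
If $K_n=o(L)$, then \eqref{eq:tail} follows from Chebyshev's inequality for $\nu_n$. Let $\pi_n(t)$ be the probability in the theorem with $\theta$ replaced by $t$. If $t$ is flat and $d_K(\nu_n,\Phi)>\epsilon$, then Lemma \ref{lem:shape}(a) and (c) give
\[
\frac c{n\omega(t)}\le\nu_n\{z\ge L/(60R)\}.
\]
Fix $u$. By \eqref{eq:tail}, with probability tending to one, every such $t$ satisfies $n\omega(t)\ge uK_n^2$. Lemmas \ref{lem:flat} and \ref{lem:small} now give
\[
\int_\tau^R\pi_n(t)\,dt\le\frac R\ell+\int_\tau^R\PP\{\mathcal B_t(u)\}\,dt+o(1).
\]
By Lemma \ref{lem:large}, the left side tends to $0$. Replacing $e$ by $-e$ gives the same conclusion on $[-R,-\tau]$. Since $\tau,R$ are arbitrary and $0\le\pi_n\le1$, the integral of $\pi_n$ against any fixed density tends to $0$.
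\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $P$ is concentrated on a hyperplane, then $V_n=\infty$. Assume that it is not.

\emph{Case 1: $P$ has a finite covariance matrix $\Sigma$, and every coordinate of $\Sigma^{-1/2}(X-\E X)$ is standard normal.}
By H\"older's inequality, the cumulant generating function $\Lambda$ of this vector is finite, hence analytic, on $\R^p$. If all off-diagonal entries of its Hessian $H_\Lambda$ vanished identically, we would have $\Lambda(t)=\sum_j\Lambda(t_je_j)=\|t\|^2/2$, and $P$ would be normal. So one of these entries is a nonzero analytic function, and it is almost surely nonzero at $t_1$. By \eqref{eq:HC} and the locally uniform strong law, as in Theorem 2 of \citet{clty}, $H_{\Lambda^{(n)}}(t_1)\to H_\Lambda(t_1)$ almost surely. Thus $\liminf V_n/n>0$ almost surely.

\emph{Case 2: all other laws.}
Let $\nu_{n,j}$ be the empirical law of the $j$th coordinates of the residuals. Put $\delta_n:=\max_jd_K(\nu_{n,j},\Phi)$, with $\delta_n:=1$ if $S_n$ is singular. We show by a convergence-of-types argument that $\liminf\delta_n>0$ almost surely.

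Take a realization on which the empirical law of the $X_i$ converges weakly to $P$, and suppose that $\delta_n\to0$ along a subsequence. Along a further subsequence, the empirical law of the $Z_{n,i}$ converges to a law $\Pi$ with standard normal marginals. The second moment of each coordinate equals $1$ both before and after the limit. Hence the squares are uniformly integrable, and $\Pi$ has covariance $\Ip$.

The affine maps $x\mapsto S_n^{-1/2}(x-\overline X_n)$ have bounded coefficients along this subsequence. Otherwise, dividing by the norm of the coefficients and taking a limit would give a nonzero affine map that vanishes $P$-almost everywhere, which we have excluded. So some limit $x\mapsto Bx+b$, with $B$ symmetric and positive semidefinite, maps $P$ to $\Pi$. Then $B$ is invertible, $P$ has covariance $B^{-2}$, and we are in Case 1. This contradiction proves the claim. By Fatou's lemma,
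\begin{equation}\label{eq:types}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\PP(\delta_n\le\epsilon)=0 .
\end{equation}

Put $K_n:=\max(1,c_n)^{1/2}$. In part (a), $K_n=o(L)$, so \eqref{eq:tail} holds. In part (b), $S_n$ converges to a nonsingular matrix. So there is a constant $C_P$ such that $\|Z_{n,i}\|\le C_P(1+\|X_i\|)$ for all $i$, with probability tending to one. Since $\PP\{C_P(1+\|X\|)\ge aL\}=o(L^{-r})$, Markov's inequality again gives \eqref{eq:tail}.

If $V_n\le c_n$, then $\sqrt n|H_{\Lambda^{(n)},jj}(t_{1j}e_j)-1|\le K_n$ for every $j$. Theorem \ref{thm:marginal}, applied with $e=e_j$ and $\theta=t_{1j}$, shows that $\PP(V_n\le c_n,\ \delta_n>\epsilon)\to0$ for every $\epsilon>0$. The result follows from \eqref{eq:types}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) By Section \ref{sec:null}, the simulated means, the simulated standard deviations and the critical value are $O_p(1)$. So acceptance implies that $V_n$ is at most a random variable of order $O_p(1)$. But $V_n\to\infty$ in probability by Theorem \ref{thm:main}(a).

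(b) Take any sequence $P_n$ with $d_K(P_n,\mathcal N_1)\ge\epsilon$. When $S_n>0$, the distance $d_K(\nu_n,\Phi)$ equals the Kolmogorov distance between the empirical law of the $X_i$ and $N(\overline X_n,S_n)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the probability that it is at most $\epsilon/2$ tends to $0$. Apply Theorem \ref{thm:marginal} with $K_n=\max(1,c_n)^{1/2}$ and $\theta=t_1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:sharp}}
\begin{proof}[Proof of Lemma \ref{lem:mix}]
Put $k:=nw$, which is of order $n/\log^rn$. For $\sigma\in\{-1,1\}^p$, let cluster $\sigma$ consist of the observations generated as $X_i=m\sigma+G_i$. Let $t$ range over the points $t_l$ and $t_{lj}e_j$, and define
\[
U_0:=\frac{\sqrt k}n\sum_{i=1}^n(X_iX_i^\top-\Ip),\qquad
U_{\sigma,t}:=\frac{2^p}{\sqrt k}\sum_{i\text{ in cluster }\sigma}g(G_i;t).
\]
These are sums of $n$ independent centred terms. The covariance of $U_0$ is $w\,\mathrm{Cov}(XX^\top)$, which tends to $(\lim wm^2)^2\,\E(\xi\xi^\top\otimes\xi\xi^\top)$. The covariances among the $U_{\sigma,t}$ depend neither on $n$ nor on $Y$. The covariances between $U_0$ and the $U_{\sigma,t}$ are $O(wm)=o(1)$, because $\E g(G;t)=0$. The sum of the fourth moments of the terms is at most a power of $\log n$ divided by $n$. By Lyapunov's theorem, the family converges jointly to a centred Gaussian vector whose law does not depend on $Y$. Also $S_n=\Ip+k^{-1/2}U_0+O_p(1/n)$. Hence $\theta:=S_n^{-1/2}t=t+O_p(k^{-1/2})$.

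Call $\sigma$ \emph{leading} if $\sigma^\top t=\|t\|_1$. Each leading cluster has
\[
\sum_{i\text{ in cluster }\sigma}e^{\theta^\top X_i}=(1+o_p(1))\,2^{-p}k\,e^{m\|t\|_1+\|t\|^2/2}.
\]
The other clusters have $\sigma^\top t\le\|t\|_1-2\tau$, and $\|t\|_1\ge\tau$. Thus the sum of $(m^2+\|X_i\|^2)e^{\theta^\top X_i}$ over all observations outside the leading clusters, including those from $sY$, is $O_p(nm^2e^{m\|t\|_1-m\tau})$. Since $e^{m\tau}=n$, deleting these observations changes $C_n(\theta)$ by $O_p(m^2/k)=o_p(k^{-1/2})$.

By \eqref{eq:taylor} and \eqref{eq:Cexp}, applied within cluster $\sigma$, its weighted mean is $m\sigma+t+O_p(k^{-1/2})$ and its weighted covariance is $\Ip+k^{-1/2}U_{\sigma,t}+o_p(k^{-1/2})$. For $t=t_l$ there is one leading cluster, and \eqref{eq:HC} gives
\[
\sqrt k\{H_{\Lambda^{(n)}}(t)-\Ip\}=U_{\sigma,t}-U_0+o_p(1).
\]
For $t=t_{lj}e_j$, the entry $H_{\Lambda^{(n)},jj}(t)$ is the weighted variance of $(S_n^{-1/2}e_j)^\top X_i$. The $2^{p-1}$ leading clusters share the same $\sigma_j$, so the weighted means of this variable differ between them by $O_p(mk^{-1/2})$. These differences contribute $O_p(m^2/k)$ to the variance. Hence
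\[
\sqrt k\{H_{\Lambda^{(n)},jj}(t)-1\}=2^{1-p}\sum_{\sigma\text{ leading}}(U_{\sigma,t})_{jj}-(U_0)_{jj}+o_p(1).
\]
The variable $wV_n$ is a sum of squares of entries of the left sides of the last two displays, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\mathcal D_\tau$ be the event that $|t_{lj}|\ge\tau$ for all $l,j$. By (D), $\PP(\mathcal D_\tau)\to1$ as $\tau\to0$.

We construct finite normal mixtures $P^{(k)}$, with mean zero and covariance $\sigma_k^2\Ip$, and increasing sample sizes $n_k$. Start with $P^{(0)}:=N_p(0,\Ip)$, $\sigma_0:=1$ and $n_0:=1$. At stage $k$, let $\sigma_{k-1}Y$ have law $P^{(k-1)}$. Form \eqref{eq:mix} with $n=n_k$ and the parameters given below, and denote the resulting numbers by $m_k,w_k,s_k$. Put $\sigma_k:=\sigma_{k-1}/s_k$, and let $P^{(k)}$ be the image of $P_{n_k}$ under multiplication by $\sigma_k$. This rescaling does not affect $V_n$, and
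\[
P^{(k)}=(1-w_k)P^{(k-1)}+w_k\,\mathrm{Law}\{\sigma_k(m_k\xi+G)\}.
\]
We always take $n_k$ so large that $w_k\le2^{-k}/n_{k-1}$ and $m_k\ge e^{k^2}$.

For (a), choose $\epsilon>0$ such that $c_n\ge\epsilon\log^2n$ infinitely often, and fix $\tau$ with $\PP(\mathcal D_\tau)>0$. Use this $\tau$, $r=2$ and $b=1/4$ at every stage, so that $w\log^2n=\tau^2/4$. A centred Gaussian law gives positive mass to every ball about the origin. By Lemma \ref{lem:mix} and Fatou's lemma, there is $\pi>0$, independent of $Y$, such that $\liminf\PP(V_n\le\epsilon\log^2n)\ge2\pi$ under $P_n$. So $n_k$ can be chosen such that $\PP(V_{n_k}\le c_{n_k})\ge\pi$ under $P^{(k)}$.

For (b), use the given $r$, $\tau=1/k$ and $b=4^{-k}$ at stage $k$. By Lemma \ref{lem:mix}, $V_n=O_p(\log^rn)$ under $P_n$ for each design in $\mathcal D_{1/k}$. By dominated convergence, $n_k$ can be chosen such that $\PP(V_{n_k}>c_{n_k})\le\PP(\mathcal D_{1/k}^c)+1/k$ under $P^{(k)}$.

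In both cases $P^{(k)}$ converges in total variation to a countable normal mixture $P$, at distance at most $\sum_{j>k}w_j\le2^{-k}/n_k$. The laws of samples of size $n_k$ from $P$ and from $P^{(k)}$ therefore differ by at most $2^{-k}$. This proves the assertions about the power.

The component added at stage $k$ has weight between $w_k/2$ and $w_k$ in $P$, and $\sigma_k\ge1$. So $P(\|x\|\ge m_k)\ge w_k/4\ge m_k^{-r-2}/4$, and $P$ is not normal. In (a), $\sigma_k\le2^{k/2}$, so for every $a<2$,
\[
\sum_kw_k(\sigma_km_k)^a\le\sum_k2^km_k^{a-2}<\infty .
\]
In (b), $s_k^2\ge1-2\cdot4^{-k}$, so $\sigma_k$ is bounded and $\sum_kw_k(\sigma_km_k)^r=\sum_k4^{-k}\sigma_k^r<\infty$. Thus $P$ has the stated moments.
\end{proof}

\end{document}
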